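# A SHORT PROOF OF THE ε-UNIFORM GUARANTEE FOR FIXED-BUDGET PURE EXPLORATION IN REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of Kim, Kim and Jun (2026). It says that a learner given only an episode budget can return a policy whose probability of not being $\varepsilon$-good decays at an instance-dependent exponential rate, for all $\varepsilon$ above a threshold at once. We obtain this guarantee with a simpler algorithm and a short, self-contained proof. The algorithm runs ordinary action elimination at successively lower confidence levels and never restores a deleted action. The proof uses only the Chernoff and Hoeffding inequalities. It gives the same instance-dependent term, a smaller lower-order term, and no restriction on the budget or on $\varepsilon$.

## 1 INTRODUCTION

Policy identification in reinforcement learning is usually analyzed with the accuracy $\varepsilon$ and the failure rate $\delta$ supplied to the learner. A fixed-budget learner receives neither. It plays $B$ episodes and outputs a policy, and one asks for a bound on the whole tail of that policy's suboptimality. Kim et al. (2026, Theorem 3.3) gave the first instance-dependent bound of this kind for episodic MDPs and called it an *$\varepsilon$-uniform guarantee*.

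Their algorithm, BREA, has two components, each with a substantial analysis. The exploration component restarts and replays the regret minimizer STRONGEULER, and it needs a modified version of the regret theorem of Simchowitz and Jamieson (2019). The elimination component groups states by reachability and needs a new $\varepsilon$-uniform analysis of Successive Accepts and Rejects (Bubeck et al., 2013).

Both analyses can be avoided by one observation: *once every surviving action is good, further deletions do no harm, even if they are mistaken.* We therefore try the failure rates $e^{-t}$ for $t=\dots,4,2,1$ in that order, passing the surviving actions from each run to the next. For a given $\varepsilon$, the proof selects one value $t_*$. Earlier runs are cautious enough to keep the best action, the run at $t_*$ deletes all bad actions, and later runs need no analysis.

**Contributions.**

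- We prove the guarantee of Kim et al. (2026, Theorem 3.3) with explicit constants, for every $B$ and every $\varepsilon>0$. The coefficient of the lower-order term drops from $S^4A^2H^8$ to at most $S^4A^2H^6$. Their corollary on exact identification also follows.
- The proof imports no theorem about bandits or MDPs. Its two subroutines are known ones, namely the layerwise exploration of Qiao et al. (2022) and phased elimination, and both are analyzed here in full.

The guarantee is proved for a new algorithm with the same input as BREA, not for BREA itself. Remark 4 shows that some change to the printed BREA is necessary. Appendix A gives the sources of the ideas used.

## 2 PRELIMINARIES

**Finite-horizon MDP.** There are $S$ states, $A\ge2$ actions and $H$ steps. The initial law $P_0$, the kernels $P_h(\cdot\mid s,a)$ and the reward distributions on $[0,1]$ are unknown. We write $V_h^\pi,Q_h^\pi$ for the value functions of a policy $\pi$, and $V_h^*,Q_h^*$ for those of a deterministic policy $\pi^*$ that is optimal at every state and step. Set $V_0^\pi=\mathbb E_{s\sim P_0}V_1^\pi(s)$.

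**Fixed-budget pure exploration.** The learner plays at most $B$ episodes and returns $\hat\pi$. We bound $\mathbb P(V_0^*-V_0^{\hat\pi}>\varepsilon)$.

**Instance-dependent quantities.** We keep the notation of Kim et al. (2026). The gaps are
$$\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a),\qquad \Delta_h^\pi(s,a)=\max_{a'}Q_h^\pi(s,a')-Q_h^\pi(s,a).$$
Let $\bar\Delta_h(s,a)$ equal $\Delta_h(s,a)$ if $a$ is suboptimal, and $\min_{a'\ne a}\Delta_h(s,a')$ otherwise. Optimal actions need not be unique. Occupancy, reachability and controllability are
$$w_h^\pi(s)=\mathbb P_\pi(s_h=s),\qquad W_h(s)=\max_\pi w_h^\pi(s),\qquad C_h=\max_\pi\sum_{s:W_h(s)>0}\frac{w_h^\pi(s)}{W_h(s)}\in[1,S].$$
Put $C=\max_hC_h$ and
$$G(\varepsilon)=H^5\max_h C_h^2\sum_{s,a}\frac{W_h(s)}{\big(W_h(s)\bar\Delta_h(s,a)\vee\varepsilon\big)^2}.$$
For reachable $s$, the summand equals $W_h(s)^{-1}(\bar\Delta_h(s,a)\vee\varepsilon/W_h(s))^{-2}$. Thus $G(\varepsilon)$ is exactly the complexity in their Theorem 3.3.

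## 3 THE NEST ALGORITHM

The policy is built from step $H$ down to step $1$. When step $h$ is treated, $Q_h^{\hat\pi}$ is already determined, so each state poses a bandit problem. The loss accumulated from step $h$ onward is
$$D_h=\max_\pi\sum_s w_h^\pi(s)\big(V_h^*(s)-V_h^{\hat\pi}(s)\big),\qquad D_{H+1}=0.$$
In particular, $D_1=V_0^*-V_0^{\hat\pi}$. The following facts come from Wagenmaker et al. (2022) and are reproved in Appendix B.

**Proposition 1.** *For every deterministic $\hat\pi$ and all $h,s,a$,*
$$D_h\le D_{h+1}+C_h\max_{s'} W_h(s')\,\Delta_h^{\hat\pi}(s',\hat\pi_h(s')),\tag{1}$$
$$W_h(s)\Delta_h(s,a)\le D_{h+1}+W_h(s)\Delta_h^{\hat\pi}(s,a).\tag{2}$$

By (1), it is enough to delete every action with $W_h(s)\Delta_h^{\hat\pi}(s,a)>\varepsilon/(HC_h)$. The subroutines that do this use the parameters
$$L=\lfloor\log_2B\rfloor+1,\qquad \mathcal T=\{1,2,4,\dots,2^{L-1}\},\qquad b=\frac{B}{2HL},\qquad n=\Big\lfloor\frac b{SA}\Big\rfloor.$$
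Each subroutine receives a *level* $t\in\mathcal T$, which plays the role of $\log(1/\delta)$.

### 3.1 REACHABILITY ESTIMATION

For each $(h,s)$ we seek a policy $\rho_{h,s}$ that reaches $s$ at step $h$, and an estimate $u_h(s)\in[0,1]$ of $W_h(s)$. Call $(u,\rho)$ *$\eta$-accurate* if
$$u_h(s)\le2w_h^{\rho_{h,s}}(s)\quad\text{and}\quad W_h(s)\le2u_h(s)+\eta\qquad\text{for all }h,s.\tag{3}$$

To treat $P_0$ like the other kernels, add a step $0$ with a single state, from which every action leads to $P_0$. Algorithm 1 builds a substochastic model $\hat P$ from frequently observed transitions. Let $\hat w_h^\pi$ be the occupancy in this model. It depends only on $\hat P_0,\dots,\hat P_{h-1}$ and can be maximized by dynamic programming.

---
**Algorithm 1** EXPLORE$(t)$

For $h=0,\dots,H$:

1. For each $s$, set $u_h(s)=\max_\pi\hat w_h^\pi(s)$ and let $\rho_{h,s}$ be a maximizer. If $h=H$, return $(u,\rho)$.
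2. For each $(s,a)$, play a batch of $n$ fresh episodes that follow $\rho_{h,s}$ before step $h$ and take $a$ at step $h$. Let $N$ count those with $s_h=s$, and let $N_{s'}$ count those with $(s_h,s_{h+1})=(s,s')$. Set
$$\hat P_h(s'\mid s,a)=\begin{cases}N_{s'}/N&\text{if }N_{s'}\ge49H^2t,\\0&\text{otherwise.}\end{cases}$$

---

**Theorem 3.1.** *Algorithm 1 plays at most $Hb$ episodes. If $n\ge1$, then with probability at least $1-4S^2AHe^{-t}$ its output is $\eta_t$-accurate, where $\eta_t=256S^2AH^3t/n$.*

Appendix C contains the proof.

### 3.2 ACTION ELIMINATION

Fix $h$ and $\hat\pi_{h+1},\dots,\hat\pi_H$. Each state has a nonempty set $\mathcal A(s)$ of active actions. The sets are *sound* if each $\mathcal A(s)$ contains a maximizer of $Q_h^{\hat\pi}(s,\cdot)$.

---
**Algorithm 2** ELIMINATE$(h,t,u,\rho)$

For rounds $k=1,\dots,L$, with $\gamma_k=H2^{-k}$:

1. For each $s$ with $|\mathcal A(s)|\ge2$ and each $a\in\mathcal A(s)$, request a batch of $m_k(s)=\lfloor72H^2t\,u_h(s)/\gamma_k^2\rfloor$ fresh episodes. If the requests of rounds $1,\dots,k$ total more than $b$, return.
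2. Play the batch for $(s,a)$ using $\rho_{h,s}$ before step $h$, action $a$ at step $h$, and $\hat\pi$ afterwards. Let $N(s,a)$ count its episodes with $s_h=s$, and let $\hat Q(s,a)$ be their average return from step $h$ onward.
3. For each such $s$, put $N(s)=\min_{a\in\mathcal A(s)}N(s,a)$. If $N(s)>0$, delete every $a$ with
$$\hat Q(s,a)<\max_{a'\in\mathcal A(s)}\hat Q(s,a')-2H\sqrt{t/N(s)}.$$

---

Whatever the observations, a call plays at most $b$ episodes and leaves every active set nonempty.

**Theorem 3.2.** *Condition on the history before a call of Algorithm 2, and suppose the active sets are sound. With probability at least $1-4SALe^{-t}$, both of the following hold.*

1. *The sets remain sound, whether or not $(u,\rho)$ is accurate.*
2. *Let $\xi\in[5H/B,H]$ and $g(s,a)=(W_h(s)\bar\Delta_h(s,a)-D_{h+1})\vee\xi$. If $(u,\rho)$ is $\frac{\xi}{5H}$-accurate and*
$$4800H^2t\sum_{s,a}\frac{W_h(s)}{g(s,a)^2}\le b,\tag{4}$$
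*then every surviving pair satisfies $W_h(s)\Delta_h^{\hat\pi}(s,a)\le\xi$.*

Appendix D contains the proof.

### 3.3 OVERVIEW OF THE NEST ALGORITHM

---
**Algorithm 3** **Nest**ed elimination (NEST), with input $B$

1. For each $t\in\mathcal T$, compute $(u^t,\rho^t)=$ EXPLORE$(t)$.
2. For $h=H,\dots,1$:
   - Make all actions active at every state.
   - For $t\in\mathcal T$ in **decreasing** order, call ELIMINATE$(h,t,u^t,\rho^t)$ on the current active sets.
   - For each $s$, let $\hat\pi_h(s)$ be any element of $\mathcal A(s)$.
3. Return $\hat\pi$.

---

The main theorem and its corollary are proved in Appendix E.

**Theorem 3.3.** *For every integer $B\ge1$, NEST plays at most $B$ episodes. For every $\varepsilon>0$,*
$$\mathbb P\big(V_0^*-V_0^{\hat\pi}>\varepsilon\big)\le12S^2AHL\,\exp\left(-\frac{B}{80000L}\min\left\{\frac{\varepsilon}{CS^3A^2H^6},\ \frac1{G(\varepsilon)}\right\}\right).\tag{5}$$

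**Corollary 2.** *Suppose optimal actions are unique. With $\min^+$ denoting the smallest positive value, let*
$$\varepsilon^*=\min\Big\{{\min_{s,h}}^+W_h(s),\ 2H\,{\min_{s,a,h}}^+C_hW_h(s)\bar\Delta_h(s,a)\Big\},\qquad G_0=H^3\max_h\sum_{s:W_h(s)>0}\sum_a\frac1{W_h(s)\bar\Delta_h(s,a)^2}.$$
*Then $\mathbb P(V_0^*-V_0^{\hat\pi}>0)$ is at most the right side of (5) with $G_0$ in place of $G(\varepsilon)$ and $\varepsilon=\varepsilon^*/4$.*

**Remark 3** (Comparison). For $B$ and $\varepsilon$ above certain thresholds, Kim et al. (2026, Theorem 3.3) state the bound
$$\exp\big(-\tilde\Theta(\varepsilon B/C_{\rm L2E})\big)+\exp\big(-\tilde\Theta(B/G(\varepsilon))\big),$$
where $C_{\rm L2E}=\tilde\Theta(S^4A^2H^8)$ by their equations 4 and 5. Their $\tilde\Theta$ absorbs logarithms, including $\log B$, and polynomial prefactors of the exponentials, as in their equations 9 and 12. Since $C\le S$ and $e^{-\min\{x,y\}}\le e^{-x}+e^{-y}$, inequality (5) implies this bound. Likewise, Corollary 2 implies the bound of their Corollary 3.

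**Remark 4** (Why the algorithm must change). For fixed $S,A,H$, each exploration call in the printed BREA plays $2^J\operatorname{poly}(J)$ episodes, where $2^J=O(B^{0.6321})$. Take $H=1$ and two equally likely initial states, with reward $0$ for action 1 and reward $1$ for action 2. With probability at least $2^{-\tilde O(B^{0.6321})}$, the call for a given state never sees that state. BREA then assigns it an arbitrary action, say action 1, and loses at least $1/2$. This is incompatible with a failure probability of $\exp(-\tilde\Theta(B))$ at $\varepsilon=1/4$. The discrepancy arises in the proof of their Theorem C.2, which uses $(1+x)^{0.6321}\ge1+0.6321x$, whereas the reverse inequality holds. Theorem 3.3 above confirms that their stated rate is attainable.

## 4 CONCLUSION

Uniformity in $\varepsilon$ does not require subroutines designed for a fixed budget. It follows from running fixed-confidence elimination on nested action sets, starting with the most cautious level. NEST still divides its budget equally among the steps, so the question of replacing $H^5\max_h$ by $H^4\sum_h$ is not settled here.

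## A RELATED WORK

**Instance-dependent policy identification.** The target theorem, the quantity $C_h$ and the tolerance $\varepsilon/(HC_hW_h(s))$ are due to Kim et al. (2026). Theirs is the only earlier argument for the theorem that we know. Reward-free exploration followed by backward Monte Carlo elimination is the design of MOCA (Wagenmaker et al., 2022).

**Reward-free exploration.** Algorithm 1 is the Crude Exploration routine of Qiao et al. (2022), up to constants. The idea of comparing it multiplicatively with a truncated MDP is also theirs. Appendix C condenses that argument using a square-root binomial bound in the style of Okamoto (1959).

**Pure exploration in bandits.** Algorithm 2 is a weighted form of standard elimination (Even-Dar et al., 2006; Auer and Ortner, 2010). Bounds uniform in $\varepsilon$ are known for bandits (Zhao et al., 2023; Jourdan et al., 2023) and max-min trees (Li et al., 2026).

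A doubly exponential schedule of failure rates appears in the exploration routine of Kim et al. (2026) and in the FC2FB reduction of Balagopalan et al. (2026), which is the closest relative of our outer loop. FC2FB returns the answer of the first run that terminates, so its accuracy is the one built into its base algorithm. NEST keeps the deletions made by unfinished runs, which lets one execution serve every $\varepsilon$. This nesting is in the spirit of Lepski (1990).

## B PROPERTIES OF MDP

*Proof of Proposition 1.* Let $d(s)=V_h^*(s)-Q_h^{\hat\pi}(s,\pi_h^*(s))\ge0$. It vanishes for $h=H$. For $h<H$, it is the mean of $V_{h+1}^*-V_{h+1}^{\hat\pi}$ under $P_h(\cdot\mid s,\pi_h^*(s))$. Applying the definition of $D_{h+1}$ to the policy that follows $\pi$ and switches to $\pi^*$ at step $h$ gives
$$\sum_sw_h^\pi(s)d(s)\le D_{h+1}\quad\text{for every }\pi.\tag{6}$$
In particular, $W_h(s)d(s)\le D_{h+1}$. Also,
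$$\Delta_h(s,a)\le V_h^*(s)-Q_h^{\hat\pi}(s,a)\le d(s)+\Delta_h^{\hat\pi}(s,a).$$
Multiplying by $W_h(s)$ gives (2). For (1), take $a=\hat\pi_h(s)$ in the second inequality, sum against $w_h^\pi$, and use (6) and the definition of $C_h$. $\square$

## C ANALYSIS OF EXPLORE

**Lemma 5.** *If $X$ is binomial with mean $\mu$, then $\mathbb P(|\sqrt X-\sqrt\mu|>\sqrt t)\le2e^{-t}$.*

*Proof.* Assume $\mu>0$, since the other case is trivial. For $x>0$, put $z=\sqrt{x/\mu}$. We have $\mathbb Ez^X\le e^{\mu(z-1)}$ and $\log z\ge1-1/z$. By Markov's inequality, the upper tail at $x$ (if $x\ge\mu$) or the lower tail at $x$ (if $x\le\mu$) is at most
$$e^{\mu(z-1)-x\log z}\le e^{-(\sqrt x-\sqrt\mu)^2}.$$
Take $\sqrt x=\sqrt\mu\pm\sqrt t$. The lower deviation is impossible if $\mu\le t$. $\square$

*Proof of Theorem 3.1.* There are at most $SAH$ batches, hence at most $SAHn\le Hb$ episodes. Consider the batch for $(h,s,a)$, and write $p=w_h^{\rho_{h,s}}(s)$. Given the past, its counts $N$ and $N_{s'}$ are binomial with means $\mu=np$ and $\mu_{s'}=npP_h(s'\mid s,a)$. By Lemma 5, with probability at least $1-4S^2AHe^{-t}$, the square root of every count is within $\sqrt t$ of the square root of its mean. Assume this event.

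Call a transition $(h,s,a,s')$ *kept* if $N_{s'}\ge49H^2t$, and *dropped* otherwise. Let $\tilde w_h^\pi(s)$ be the true probability that $\pi$ reaches $s$ at step $h$ using only kept transitions.

For a kept transition, $N\ge N_{s'}\ge49H^2t$. Both $\sqrt{\mu/N}$ and $\sqrt{\mu_{s'}/N_{s'}}$ are therefore within $1/(7H)$ of $1$, and
$$\frac{P_h(s'\mid s,a)}{\hat P_h(s'\mid s,a)}=\frac{\mu_{s'}/N_{s'}}{\mu/N}\in[r^{-2},r^2],\qquad r=\frac{7H+1}{7H-1}\le1+\frac1{3H}.$$
A path has at most $H$ transitions, and $r^{2H}\le e^{2/3}<2$. Summing over paths shows that $\tilde w_h^\pi(s)$ and $\hat w_h^\pi(s)$ are within a factor $2$ of each other. Hence, for every $\pi$ and every $(h,s)$ with $h\le H$,
$$\tilde w_h^\pi(s)\le2u_h(s)\le4w_h^{\rho_{h,s}}(s).\tag{7}$$

For a dropped transition, $\mu_{s'}\le(7H+1)^2t\le64H^2t$. By (7), the probability that it is the first dropped transition used by $\pi$ is at most
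$$\tilde w_h^\pi(s)P_h(s'\mid s,a)\le4\mu_{s'}/n\le256H^2t/n.$$
There are at most $S^2AH$ transitions, so $w_h^\pi(s)\le\tilde w_h^\pi(s)+\eta_t$ for all $\pi,h,s$. Together with (7), this gives (3). $\square$

## D ANALYSIS OF ELIMINATE

*Proof of Theorem 3.2.* We omit the subscript $h$.

**Concentration.** Given the past, $N(s,a)$ is binomial with mean $m_k(s)w^{\rho_s}(s)$. Given also which episodes of the batch visit $s$, their returns are independent, lie in $[0,H]$ and have mean $Q^{\hat\pi}(s,a)$. Hoeffding's (1963) inequality says that an average of $N$ such variables deviates from its mean by more than $H\sqrt{t/N}$ with probability at most $2e^{-2t}$.

There are at most $SAL$ batches. By Lemma 5 and a union bound, with probability at least $1-4SALe^{-t}$, every state sampled in a completed round $k$ satisfies
$$\sqrt{m_k(s)w^{\rho_s}(s)}\le\sqrt{N(s)}+\sqrt t,\qquad|\hat Q(s,a)-Q^{\hat\pi}(s,a)|\le H\sqrt{t/N(s)}.\tag{8}$$
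The second inequality is for all sampled $a$ and applies when $N(s)>0$. Assume this event. Then a maximizer of $Q^{\hat\pi}(s,\cdot)$ is never deleted, which proves part 1.

**Progress in one round.** Assume the hypotheses of part 2. We claim that after round $k$ is completed, every active pair satisfies
$$u(s)\Delta^{\hat\pi}(s,a)\le\gamma_k,\qquad\text{and hence, by (3),}\qquad W(s)\Delta^{\hat\pi}(s,a)\le2\gamma_k+\xi/5.\tag{9}$$
This is trivial for $k=0$, with $\gamma_0=H$. At a state with one active action, it follows from soundness. At any other state, (8) and the deletion rule give $\sqrt{N(s)}\,\Delta^{\hat\pi}(s,a)\le4H\sqrt t$, which also holds if $N(s)=0$. Since $w^{\rho_s}(s)\ge u(s)/2$ and $t\ge1$,
$$\frac{6H\sqrt t\,u(s)}{\gamma_k}\le\sqrt{(m_k(s)+1)\,w^{\rho_s}(s)}\le\sqrt{N(s)}+2\sqrt t.$$
Multiply by $\Delta^{\hat\pi}(s,a)\le H$. The right side becomes at most $6H\sqrt t$, which proves (9).

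**Cost.** Let $K$ be the largest integer with $\gamma_K\ge\xi/5$. The range of $\xi$ ensures $0\le K\le L$. Suppose $(s,a)$ is requested in a round $k\le K$. At least two actions are then active at $s$, so $\bar\Delta(s,a)\le\max_{a'\in\mathcal A(s)}\Delta(s,a')$. By (2), and by (9) for round $k-1$,
$$W(s)\bar\Delta(s,a)-D_{h+1}\le4\gamma_k+\xi/5\le5\gamma_k.$$
As $\xi\le5\gamma_k$ too, we get $\gamma_k\ge g(s,a)/5$. Now use $u(s)\le2W(s)$ and sum a geometric series. The requests for $(s,a)$ in rounds up to $K$ total at most
$$\sum_{k:\,\gamma_k\ge g(s,a)/5}\frac{144H^2t\,W(s)}{\gamma_k^2}\le\frac{4800H^2t\,W(s)}{g(s,a)^2}.$$
By (4), the stopping test is not triggered in any round $k\le K$, so round $K$ is completed. Since $\gamma_K<2\xi/5$, inequality (9) gives $W(s)\Delta^{\hat\pi}(s,a)\le\xi$ for all active pairs. Later rounds only remove pairs. $\square$

## E PROOF OF THEOREM 3.3 AND COROLLARY 2

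*Proof of Theorem 3.3.* Exploration and elimination each use at most $LHb=B/2$ episodes. Fix $\varepsilon$ and set
$$\tau=\frac{B}{40000L}\min\left\{\frac{\varepsilon}{CS^3A^2H^6},\frac1{G(\varepsilon)}\right\},\qquad\xi_h=\frac{\varepsilon}{HC_h}.$$
We may assume $\varepsilon\le H$ and $\tau\ge1$, since otherwise (5) is trivial. Then $\tau\le B$, so some $t_*\in\mathcal T$ satisfies $\tau/2<t_*\le\tau$. Also $b\ge SA$, so $n\ge B/(4SAHL)$ and
$$\frac{5H}B\le5H\eta_{t_*}\le\frac{5120S^3A^2H^5L\tau}{B}\le\xi_h\le H.\tag{10}$$

Apply Theorem 3.1 to EXPLORE$(t_*)$. At each step $h$, apply Theorem 3.2 successively to the calls with $t\ge t_*$. The active sets start out sound, and part 1 carries soundness from each call to the next. All these conclusions hold except with probability
$$4S^2AHe^{-t_*}+4SAHL\sum_{t\in\mathcal T,\ t\ge t_*}e^{-t}\le12S^2AHL\,e^{-\tau/2},$$
which is the right side of (5).

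On this event, we show by backward induction that $D_h\le(H-h+1)\varepsilon/H$. This holds for $h=H+1$. Suppose it holds for $h+1$, so that $D_{h+1}\le\varepsilon$. Take $\xi=\xi_h$ in Theorem 3.2. Then
$$W_h(s)\bar\Delta_h(s,a)\vee\varepsilon\le g(s,a)+\varepsilon\le2HC_h\,g(s,a).$$
The left side of (4) at level $t_*$ is therefore at most $19200\,t_*G(\varepsilon)/H\le b$. The other hypotheses of part 2 follow from (10).

Thus every action that survives level $t_*$ satisfies $W_h(s)\Delta_h^{\hat\pi}(s,a)\le\xi_h$. Whatever happens at the lower levels, $\hat\pi_h(s)$ is one of these actions. By (1), $D_h\le D_{h+1}+\varepsilon/H$, which completes the induction. Hence $V_0^*-V_0^{\hat\pi}=D_1\le\varepsilon$. $\square$

*Proof of Corollary 2.* Repeat the argument with $\varepsilon=\varepsilon^*/4$, with $G_0$ in the definition of $\tau$, and with the induction hypothesis $D_{h+1}=0$. For reachable $s$ and every $a$, we have $\xi_h\le W_h(s)\bar\Delta_h(s,a)/2$. So $g(s,a)=W_h(s)\bar\Delta_h(s,a)$, and the left side of (4) is at most $4800\,t_*G_0/H\le b$.

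For reachable $s$, Theorem 3.2 and (2) show that $a=\hat\pi_h(s)$ satisfies
$$W_h(s)\Delta_h(s,a)\le\xi_h<W_h(s)\bar\Delta_h(s,a).$$
This forces $a=\pi_h^*(s)$. Then $V_h^*-V_h^{\hat\pi}=d$ on reachable states, and (6) gives $D_h=0$. $\square$
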